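# Limit Points of an Interior-Point $\ell_{\frac12}$-Penalty Method without Bounded Multipliers or Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study an interior-point $\ell_{\frac12}$-penalty method for inequality constrained problems with twice continuously differentiable data. The convergence theorem of Tian, Yang and Meng gives a KKT point when both the penalty parameter and the multipliers are bounded. We modify their method, chiefly by letting the barrier parameter return to earlier values, and assume only that the iterates are bounded. If the penalty parameter stays bounded, every accumulation point is feasible and satisfies a limiting multiplier rule of Avakov type in which the objective has coefficient one. No constraint qualification is needed. The rule yields the KKT conditions under a pointwise condition that is weaker than Abadie's and does not imply Guignard's. If the penalty parameter is unbounded, some accumulation point is either an infeasible stationary point of the constraint violation or a feasible point that is not 2-regular. We also prove convergence of the whole sequence, with an error estimate, when a 2-regular accumulation point is a sharp minimizer of the final penalty function. Such a point need not have KKT multipliers.

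**Keywords:** Nonlinear programming, Lower-order penalty function, Interior-point method, Degenerate constraints, 2-regularity.

## 1 Introduction

We are concerned with the problem

$$\min f(x)\quad\text{s.t.}\quad c_i(x)\le 0,\ \ i\in\mathcal I:=\{1,\dots,m\},\tag{1}$$

in which $f,c_i:\mathbb R^n\to\mathbb R$ are of class $C^2$.

Interior-point penalty methods apply a barrier to a relaxation of (1) that always has interior points; see [9, 10, 11]. Tian, Yang and Meng [17] built such a method on the $\ell_{\frac12}$-penalty, using the relaxation $c_i(x)\le s_i^2$. This penalty can be exact at solutions that have no Lagrange multipliers.

Their main result, [17, Theorem 3.3], assumes bounded iterates, slacks and Lagrangian Hessians. It asserts convergence to a Karush-Kuhn-Tucker (KKT) point if the penalty parameter and the multipliers are bounded, and to a Fritz John (FJ) point if the penalty parameter is unbounded. This leaves out the case that distinguishes the $\ell_{\frac12}$-penalty from the $\ell_1$-penalty: a bounded penalty parameter with unbounded multipliers. The FJ conditions are of little help there, since they hold for every objective wherever the Mangasarian-Fromovitz constraint qualification (MFCQ) fails. The weak pointwise condition of [17, Lemma 2.3(e)], which comes from [14], is applied only to local minimizers and does not enter the convergence theorem.

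Later convergence theory relies largely on sequential optimality conditions. These give KKT limit points under cone continuity [4], quasinormality [1] and related strict constraint qualifications [2, 5]. Augmented Lagrangian methods also reach KKT points under the linear error bound [3]. Cone continuity, quasinormality and the linear error bound all imply Abadie's condition.

Where multipliers fail to exist, the classical substitute is Avakov's rule, which adds a second derivative of the constraints to the Lagrange equation [6, 7]. Gfrerer [12] and Benko and Mehlitz [8] obtained related conditions of mixed order. Those are results about local minimizers, and a local method need not approach one.

In this paper we obtain such a rule at the accumulation points of an interior-point method whose subproblems are solved only locally and approximately. We work with

$$P_\rho(x):=f(x)+\rho\sqrt{v(x)},\qquad v(x):=\sum_{i\in\mathcal I}[c_i(x)]_+ .\tag{2}$$

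The penalty term is within a factor $\sqrt m$ of the one in [17]. We keep the relaxation and the barrier weights $\mu^2,\mu$ of [17]. We add a proximal term, use new tests for accepting a step and for increasing $\rho$, and let $\mu$ revisit earlier values. For bounded iterates we prove the following.

1. If the penalty parameter is bounded, every accumulation point is feasible and *2-stationary* (Definition 2.1 and Theorem 3.1). This rule involves only $\nabla f$ and the first two derivatives of the constraints at the point.
2. The first-order part of the rule implies the KKT conditions for all objectives if and only if the condition of [17, Lemma 2.3(e)] holds. For some other degenerate structures the rule gives KKT or Bouligand stationarity (Theorem 2.1).
3. The penalty parameter is unbounded only if a Łojasiewicz inequality for $v$ fails at an accumulation point. If that point is feasible, it is not 2-regular, which says more than the FJ conditions (Theorem 3.1).
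4. If a 2-regular accumulation point is a sharp minimizer of the final $P_\rho$, the whole sequence converges. The error is $O(\mu)$ along iterations with unit proximal weight and $\mu\to0$ (Theorem 3.2). This bears on question (II) in [17, Section 5] about accuracy on degenerate problems.

These results are for the modified method; we do not claim them for the original one. Example 4.1 gives a non-KKT point to which our method cannot converge, although it satisfies the usual sequential optimality conditions.

Two ideas in the analysis have clear precedents. Comparing the size of the multipliers with the distance to the limit is as in [8]. Using repeated trials at a fixed scale to exclude spurious limits is as in the analysis of projected gradient descent in [15]; see [13] for the phenomenon itself.

Section 2 introduces the rule and derives its consequences. Section 3 presents the method and its convergence analysis. Section 4 contains examples.

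## 2 Notations and Necessary Conditions

### 2.1 Notations and Definitions

The norm is Euclidean, $E$ is the identity matrix and $A(x):=[\nabla c_1(x),\dots,\nabla c_m(x)]$. For $J\subset\mathcal I$, $\mathbb R^J$ denotes the vectors of $\mathbb R^m$ supported in $J$, and $\mathbb R^J_+$ the nonnegative ones. We often suppress the index of a sequence.

The Clarke subdifferential of $v$ is

$$\partial v(x)=\{A(x)\alpha\mid \alpha\in[0,1]^m,\ \alpha^Tc(x)=v(x)\}.$$

For each ball there is $L>0$ such that, for all $x,x'$ in the ball and all $\alpha\in[0,1]^m$,

$$v(x')\ge\alpha^Tc(x')\ge\alpha^Tc(x)-\|A(x)\alpha\|\,\|x'-x\|-L\|x'-x\|^2.\tag{3}$$

Given a feasible point $x^*$ with active set $\mathcal I^0$, we write

$$g:=\nabla f(x^*),\quad a_i:=\nabla c_i(x^*),\quad A:=A(x^*),\quad H_i:=\nabla^2c_i(x^*),\quad Q_\nu:=\sum_i\nu_iH_i,$$

and we define the cones

$$\begin{aligned}
\Omega&:=\{w\mid a_i^Tw\le0,\ \forall\, i\in\mathcal I^0\},\\
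\Lambda&:=\{\lambda\in\mathbb R_+^{\mathcal I^0}\mid A\lambda=0\},\\
K&:=\{w\in\Omega\mid w^TQ_\lambda w\le0,\ \forall\,\lambda\in\Lambda\}.
\end{aligned}$$

For $w\in\Omega$, let

$$\mathcal I(w):=\{i\in\mathcal I^0\mid a_i^Tw=0\},\qquad V(w):=\{d\mid a_i^Td=0,\ \forall\, i\in\mathcal I(w)\}.$$

Then $V(w)\subset\operatorname{span}\Omega$. If $\lambda\in\Lambda$ and $\lambda_i>0$, then $a_i$ is orthogonal to $\Omega$.

If $z=x^*+tw+o(t)$ with $t\downarrow0$, Taylor's formula gives

$$\nu^Tc(z)/t^2\to\tfrac12w^TQ_\nu w\qquad\forall\,\nu\in\Lambda.\tag{4}$$

For such a sequence, $v(z)=O(t^2)$ implies $w\in\Omega$, and $v(z)=o(t^2)$ implies $w\in K$. In particular, the tangent cone $T$ of the feasible set at $x^*$ satisfies $T\subset K\subset\Omega$.

The point $x^*$ is a KKT point if $-g\in A\mathbb R_+^{\mathcal I^0}$, or equivalently if $g^Tw\ge0$ on $\Omega$. It is Bouligand stationary (B-stationary) if $g^Tw\ge0$ on $T$.

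At a feasible point, the condition of [17, Lemma 2.3(e)] reads $K=\Omega$. It follows from Abadie's condition $T=\Omega$. It does not imply Guignard's condition $\overline{\operatorname{conv}}\,T=\Omega$, as the constraint $x^3\le0$ shows.

**Definition 2.1** *A feasible point $x^*$ is* weakly 2-stationary *if there is a sequence of tuples $(\theta,w,J,y,\lambda)$ with*

$$\theta>0,\quad\theta(1+\|w\|)\to0,\quad w\in\Omega,\quad J\subset\mathcal I(w),\quad y\in\mathbb R_+^{\mathcal I(w)},\quad\lambda\in\Lambda\cap\mathbb R^J,$$

*each of which satisfies*

$$g+Ay+Q_\lambda w+\theta w=0,\tag{5a}$$

$$w^TQ_\nu w>0\quad\text{for all nonzero }\nu\in\Lambda\cap\mathbb R^J.\tag{5b}$$

*It is* 2-stationary *if the tuples can be chosen so that also*

$$d^TQ_\lambda d+\theta\|d\|^2\ge0\quad\text{whenever } d\in V(w)\text{ and } w^TQ_\nu d=0\ \ \forall\,\nu\in\mathbb R^J\cap\ker A.\tag{5c}$$

A KKT point is 2-stationary, with $w=0$ and $J=\emptyset$. A weakly 2-stationary point is an FJ point, because either some $\lambda$ is nonzero or $-g$ lies in the closed cone $A\mathbb R_+^{\mathcal I^0}$. Without the term $\theta w$, equation (5a) has the form of Avakov's rule.

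**Definition 2.2** *A feasible point $x^*$ is* 2-regular *if the system*

$$Ay+Q_\lambda w=0,\quad w\in K,\quad\|w\|=1,\quad y\in\mathbb R_+^{\mathcal I(w)},\quad0\ne\lambda\in\Lambda\tag{6}$$

*has no solution. A point, feasible or not, has* property (Ł) *if there is $\kappa>0$ such that, for all $x$ near it,*

$$\operatorname{dist}(0,\partial v(x))\ge\kappa\sqrt{v(x)}.\tag{7}$$

The first notion is a dual version of the 2-regularity used in [6, 7]. It holds under the MFCQ, where $\Lambda=\{0\}$. Neither notion is a constraint qualification, since both hold for the constraint $x^2\le0$.

**Definition 2.3** *The constraints are* decoupled *at $x^*$ if there are a direct sum $\mathbb R^n=W_1\oplus\dots\oplus W_r$, with components $w=\sum_jw^j$, a partition of $\mathcal I^0$ into possibly empty sets $\mathcal I_1,\dots,\mathcal I_r$, and symmetric bilinear forms $q_j$ on $W_j$, such that:*

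(D1) *$a_i^Tw=a_i^Tw^j$ for all $i\in\mathcal I_j$ and all $w$;*

(D2) *for each $\nu\in\mathbb R^{\mathcal I_j}\cap\ker A$ there is $\beta\in\mathbb R$ with $d^TQ_\nu w=\beta q_j(d^j,w^j)$ for all $d,w\in\operatorname{span}\Omega$ orthogonal to $\{a_i\mid\nu_i\ne0\}$.*

This holds with $r=1$ whenever the active gradients have rank at least $|\mathcal I^0|-1$. Example 4.2 gives a class with arbitrary rank deficiency.

### 2.2 Consequences of the Multiplier Rule

Throughout this subsection $x^*$ is feasible. We begin with a lemma for passing to the limit with unbounded multipliers.

**Lemma 2.1** *Let $z=x^*+tw+o(t)$ with $t\downarrow0$ and $w\in\Omega$. Let $y\ge0$ satisfy $ty\to\lambda$, $A(z)y\to b$, and $y_i\to0$ for $i\notin\mathcal I(w)$. Then $\lambda\in\Lambda$ and $b=A\bar y+Q_\lambda w$ for some $\bar y\in\mathbb R_+^{\mathcal I(w)}$.*

*Proof.* Since $\nabla c_i(z)=a_i+tH_iw+o(t)$, we have $\sum_{i\in\mathcal I(w)}y_ia_i\to b-Q_\lambda w$. A finitely generated cone is closed, which gives $\bar y$. Multiplying by $t$ gives $A\lambda=0$, and $\lambda$ is supported in $\mathcal I(w)$. ■

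The next lemma is in the spirit of the subregularity criteria in [12].

**Lemma 2.2** *A 2-regular point has property (Ł).*

*Proof.* Suppose that (Ł) fails. Then there are $z\to x^*$ and $\alpha\in[0,1]^m$ with $\alpha^Tc(z)=v(z)>0$ and $\|A(z)\alpha\|=o(\sqrt{v(z)})$. Put $t=\|z-x^*\|$, and pass to a subsequence with $(z-x^*)/t\to w$ and $\alpha\to\lambda$. Since $\alpha_i=1$ when $c_i(z)>0$, we have $\lambda\ne0$.

Inequality (3) with $x=z$ and $x'=x^*$ gives $v(z)=O(t^2)$. Hence $w\in\Omega$ and $A(z)\alpha=o(t)$. For $i\notin\mathcal I(w)$ we eventually have $c_i(z)<0$, so $\alpha_i=0$. Lemma 2.1, applied to $\alpha/t$, gives $A\bar y+Q_\lambda w=0$, and therefore $w^TQ_\lambda w=0$. Expanding at $z$,

$$0=\alpha^Tc(x^*)=v(z)+\tfrac12t^2w^TQ_\lambda w+o(t^2).$$

Thus $v(z)=o(t^2)$ and $w\in K$, so (6) has a solution. ■

We now describe the only way in which a 2-stationary point of a decoupled system can fail to be a KKT point.

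**Lemma 2.3** *Let the constraints be decoupled at $x^*$, and let $x^*$ be 2-stationary but not a KKT point. Then there are $\nu\in\Lambda$ and $w\in\Omega$ such that $w^TQ_\nu w>0$ and $Q_\nu$ is positive semidefinite on $V(w)$.*

*Proof.* Take the tuples of Definition 2.1, along a subsequence on which $\mathcal I(w)$ and $J$ are constant. Put $V=V(w)$ and $V_j=V\cap W_j$. By (D1), $V=\bigoplus_jV_j$ and $\Omega=\sum_j(\Omega\cap W_j)$. Also by (D1), if $\nu\in\mathbb R^{\mathcal I^0}\cap\ker A$, then its part $\nu^j$ supported in $\mathcal I_j$ lies in $\ker A$.

Let $\beta_j$ be the coefficient of $\lambda^j$ in (D2), with $\beta_j=0$ if $\lambda^j=0$. By (5b), $\beta_jq_j(w^j,w^j)>0$ whenever $\beta_j\ne0$. Multiplying (5a) by $w$ gives

$$\sum_j\Delta_j+\theta\|w\|^2=0,\qquad\Delta_j:=g^Tw^j+\beta_jq_j(w^j,w^j).\tag{8}$$

Call $j$ *bad* if $g^Tu<0$ for some $u\in\Omega\cap W_j$. A bad index exists because $x^*$ is not a KKT point. For all other indices, $\Delta_j\ge0$.

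Fix a bad $j$ and such a vector $u$. Multiplying (5a) by $u$ gives $\beta_jq_j(u,w^j)\ge-g^Tu-o(1)$. Hence $|\beta_j|\,\|w\|$ is eventually bounded away from zero, so $w\neq0$ and $\theta/|\beta_j|\to0$. After passing to a subsequence and changing the sign of $q_j$ if necessary, we may assume $\beta_j>0$.

Let $B$ be the self-adjoint operator on $V_j$ that represents $q_j$, and let $\Pi$ be the orthogonal projection onto $V_j$. By (5a),

$$\Pi g+\beta_jBw^j+\theta\Pi w=0.$$

Since $\theta w\to0$, we have $\Pi g=-B\bar w$ for a fixed $\bar w\in V_j$. Consequently,

$$\beta_jBw^j=B(\bar w+\eta)\quad\text{with }\eta\in V_j,\ \ \|\eta\|=O(\theta\|w\|).$$

It follows that $q_j(\bar w+\eta,\bar w+\eta)=\beta_j^2q_j(w^j,w^j)>0$, and so $q_j(\bar w,\bar w)\ge0$.

*Case 1: $q_j(\bar w,\bar w)>0$.* Given $d\in V_j$, put

$$d'=d-\frac{q_j(d,\bar w+\eta)}{q_j(\bar w+\eta,\bar w+\eta)}(\bar w+\eta).$$

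The vectors $d'\in V_j$ are bounded and satisfy $q_j(d',w^j)=0$. By (D2), applied to each part of $\nu\in\mathbb R^J\cap\ker A$, they are admissible in (5c). Therefore

$$q_j(d,d)\ge q_j(d',d')\ge-(\theta/\beta_j)\|d'\|^2\to0.$$

So $q_j$ is positive semidefinite on $V_j$, and $\nu=\lambda^j$ has the required properties.

*Case 2: $q_j(\bar w,\bar w)=0$.* Then

$$\beta_j\Delta_j=q_j(\bar w+\eta,\eta)=\tfrac12q_j(\bar w+\eta,\bar w+\eta)+\tfrac12q_j(\eta,\eta)\ge-O(\theta^2\|w\|^2).$$

Hence $\Delta_j\ge-o(\theta\|w\|^2)$.

If every bad index were in Case 2, then (8) would give $0\ge(1-o(1))\theta\|w\|^2>0$. So Case 1 occurs. ■

**Theorem 2.1** *Let $x^*$ be feasible.*

(a) *Weak 2-stationarity of $x^*$ implies the KKT conditions for every objective if and only if $K=\Omega$.*

(b) *If $x^*$ is weakly 2-stationary and $Q_\lambda$ is positive semidefinite on $\operatorname{span}\Omega$ for every $\lambda\in\Lambda$, then $x^*$ is B-stationary.*

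(c) *If $x^*$ is 2-stationary, the constraints are decoupled and $\operatorname{conv}K=\Omega$, then $x^*$ is a KKT point.*

(d) *If $x^*$ is 2-stationary, the constraints are decoupled with $r=1$ and $\Omega$ is a subspace, then $x^*$ is B-stationary.*

*Proof.* (a) If $K=\Omega$, then (5b) forces $\lambda=0$. So $g+Ay\to0$, and $x^*$ is a KKT point.

Conversely, let $K\ne\Omega$. Let $(w,\lambda)$ maximize $w^TQ_\lambda w$ over unit vectors $w\in\Omega$ and $\lambda\in\Lambda$ with $\sum_i\lambda_i=1$. The maximum $\kappa$ is positive. The vector $w$ minimizes $\kappa\|u\|^2-u^TQ_\lambda u$ over $u\in\Omega$, so

$$\kappa w-Q_\lambda w+Ay=0\quad\text{for some }y\in\mathbb R_+^{\mathcal I(w)}.$$

Let $J$ be the support of $\lambda$. For $\nu\in\Lambda\cap\mathbb R^J$ we have $\lambda-\epsilon\nu\in\Lambda$ for small $\epsilon>0$. Maximality then gives $w^TQ_\nu w\ge\kappa\sum_i\nu_i$, which proves (5b).

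Take an objective with $g=-Q_\lambda w$. The tuples $\big(\theta,w,J,\frac\theta\kappa y,(1-\frac\theta\kappa)\lambda\big)$ satisfy (5a) for $0<\theta<\kappa$. Since $g^Tw=-\kappa<0$, $x^*$ is not a KKT point.

(b) Let $u\in K$. Semidefiniteness gives $u^TQ_\lambda w=0$ for all $\lambda\in\Lambda$ and $w\in\Omega$. By (5a), $g^Tu\ge-\theta w^Tu\to0$. The claim follows from $T\subset K$.

(c) Suppose not, and take $\nu,w$ from Lemma 2.3. Write $w=\sum_lu_l$ with $u_l\in K$. For $i\in\mathcal I(w)$, the numbers $a_i^Tu_l$ are nonpositive and sum to zero. So $u_l\in V(w)$. Since $u_l^TQ_\nu u_l\le0$, semidefiniteness gives $u_l^TQ_\nu w=0$. Hence $w^TQ_\nu w=0$, a contradiction.

(d) KKT points are B-stationary, so we may assume that Lemma 2.3 applies. Here $V(w)=\Omega$. Thus $Q_\nu$ is nonzero and positive semidefinite on $\Omega$, and every $Q_\lambda$ with $\lambda\in\Lambda$ is a multiple of it there. So $u^TQ_\lambda w'=0$ for all $u\in K$ and $w'\in\Omega$, and we conclude as in (b). ■

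## 3 Interior-Point $\ell_{\frac12}$-Penalty Method

### 3.1 The Barrier Subproblem

Given a center $\bar x$ and parameters $\rho>0$, $\mu\in(0,1]$ and $\sigma\ge1$, let

$$\Phi(x,s):=f(x)+\rho\|s\|-\mu^2\sum_{i\in\mathcal I}\log\big(s_i^2-c_i(x)\big)-\mu\sum_{i\in\mathcal I}\log s_i-\frac\sigma2\log\big(1-\|x-\bar x\|^2\big).\tag{9}$$

Its domain is the open set on which all arguments of the logarithms are positive. We start from $(\bar x,\bar s)$, where $\bar s_i=\sqrt{[c_i(\bar x)]_+}+\mu$, and stop at any point $(z,s)$ of the domain such that

$$\Phi(z,s)\le\Phi(\bar x,\bar s),\tag{10a}$$

$$\|\nabla_x\Phi(z,s)\|\le\mu,\qquad\Big|s_i\frac{\partial\Phi}{\partial s_i}(z,s)\Big|\le\frac\mu2\quad\forall\, i\in\mathcal I,\tag{10b}$$

$$\nabla^2\Phi(z,s)\succeq-E.\tag{10c}$$

**Lemma 3.1** *A point satisfying (10) is reached by finitely many gradient and negative curvature steps.*

*Proof.* The term $\rho\|s\|$ dominates the logarithms for large $s$, and $\Phi\to+\infty$ at the boundary of its domain. So the level set defined by (10a) is compact, and $\nabla^2\Phi$ is bounded and uniformly continuous on a neighborhood of it.

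Where (10b) fails on this set, $\|\nabla\Phi\|$ is bounded away from zero. A step of fixed small length along $-\nabla\Phi$ then decreases $\Phi$ by a fixed amount. Where (10c) fails, the same holds for a step along an eigenvector of the least eigenvalue, with its sign chosen so that the directional derivative is nonpositive. Since $\Phi$ is bounded below, the process stops. ■

The analysis uses only (10), so Newton-type inner solvers may be used as well.

### 3.2 The Algorithm

A *schedule* is a sequence $(\mu_k,\sigma_k)\in(0,1]\times[1,\infty)$. We call it *recurrent* if, for all integers $p,p'\ge0$, the pair

$$(\mu,\sigma)=(2^{-p-p'},2^{p})$$

occurs infinitely often with bounded gaps. The bound may depend on the pair.

For example, write $k=2^p(2l-1)$ and $l=2^{p'}(2l'-1)$, and use the corresponding pair at iteration $k$. Each pair then has period $2^{p+p'+2}$. One may also place this pattern on every $N$-th iteration only, and use $\sigma_k=1$ with rapidly decreasing $\mu_k$ on the others.

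**Algorithm 1.**

*Step 0.* Choose $x^1\in\mathbb R^n$, $\rho_1>0$ and a recurrent schedule. Let $k:=1$.

*Step 1.* Compute $(z^k,s^k)$ satisfying (10) for the center $x^k$ and the parameters $\rho_k,\mu_k,\sigma_k$.

*Step 2.* If $P_{\rho_k}(z^k)\le P_{\rho_k}(x^k)-\frac{\sigma_k}4\|z^k-x^k\|^2$, set $x^{k+1}:=z^k$. Otherwise set $x^{k+1}:=x^k$.

*Step 3.* Set $\rho_{k+1}:=2\rho_k$ if

$$\mu_k\le1/\rho_k,\qquad\sigma_k\|z^k-x^k\|\le1/\rho_k,\qquad\|s^k\|\ge\rho_k^2\mu_k,\tag{11}$$

and $\rho_{k+1}:=\rho_k$ otherwise. Let $k:=k+1$ and go to Step 1.

### 3.3 Convergence Analysis

For a point $(z,s)$ in the domain of $\Phi$, put

$$y_i:=\frac{\mu^2}{s_i^2-c_i(z)},\qquad\pi:=\frac{\rho}{2\|s\|}.$$

Then

$$\nabla_x\Phi(z,s)=\nabla f(z)+A(z)y+\frac{\sigma(z-\bar x)}{1-\|z-\bar x\|^2}.$$

**Lemma 3.2** *If (10b) holds, then*

$$\tfrac14\mu\le(\pi-y_i)s_i^2\le\tfrac34\mu,\qquad0<y_i<\pi,\qquad s_i\ge\frac{\mu}{2\rho},\tag{12}$$

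$$\pi\|s\|^2-2m\mu\le y^Tc(z)\le\pi v(z),\qquad\sqrt{v(z)}\le\|s\|\le\sqrt{v(z)}+\frac{4m\mu}\rho.\tag{13}$$

*Proof.* We have $s_i\,\partial\Phi/\partial s_i=2(\pi-y_i)s_i^2-\mu$ and $\pi s_i^2\le\rho s_i/2$. These give (12). The first chain in (13) follows from $y^Tc(z)=\sum_iy_is_i^2-m\mu^2$ and $\mu\le1$. Since $c_i(z)<s_i^2$, we have $\sqrt{v(z)}\le\|s\|$. Dividing the first chain by $\pi\|s\|=\rho/2$ gives the last inequality. ■

**Lemma 3.3** *Fix $\rho>0$ and a bounded set of centers. There is a constant $C$, independent of the center, $\mu$ and $\sigma$, such that (10a) and (10b) imply $\|s\|\le C$ and*

$$f(z)+\rho\|s\|+\frac\sigma2\|z-\bar x\|^2\le P_\rho(\bar x)+m\mu\log\frac{\|s\|}\mu+C\mu.\tag{14}$$

*Proof.* The points $z$ are bounded because $\|z-\bar x\|<1$. By (13), $s$ is bounded too. Hence $s_i^2-c_i(z)\le M$ for some constant $M\ge1$, and

$$\Phi(z,s)\ge f(z)+\rho\|s\|+\frac\sigma2\|z-\bar x\|^2-m\mu^2\log M-m\mu\log\|s\|.$$

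At the starting point, $\bar s_i\ge\mu$, $\bar s_i^2-c_i(\bar x)\ge\mu^2$ and $\|\bar s\|\le\sqrt{v(\bar x)}+\sqrt m\,\mu$. So

$$\Phi(\bar x,\bar s)\le P_\rho(\bar x)+\rho\sqrt m\,\mu-m\mu^2\log\mu^2-m\mu\log\mu.$$

Now use (10a) and $\mu^2\log(M/\mu^2)=O(\mu)$. ■

The next lemma is the main step. It shows that a subproblem which fails to improve $P_\rho$ ends within distance $O(\mu)$ of its center. Its multipliers are $O(1/\mu)$, so the product of distance and multipliers stays bounded.

**Lemma 3.4** *Fix $\rho>0$ and a feasible point $x^*$. Suppose that for each $\theta\in\{1,\frac12,\frac14,\dots\}$ there is a sequence $\mu\downarrow0$, with centers satisfying $\|\bar x-x^*\|\le\mu^2$ and points $(z,s)$ satisfying (10a) and (10b) for $\sigma=\theta/\mu$, such that*

$$P_\rho(z)\ge P_\rho(\bar x)-\frac\sigma4\|z-\bar x\|^2-\mu.\tag{15}$$

*Then $x^*$ is weakly 2-stationary. If the points also satisfy (10c), then $x^*$ is 2-stationary.*

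*Proof.* The constants $C$ below are independent of $\mu$ and $\theta$. Put $R=\|z-\bar x\|/\mu$ and $S=\|s\|/\mu$.

*Bounds.* Since $f$ and $v$ are locally Lipschitz and $v(x^*)=0$, we have $P_\rho(\bar x)\le f(z)+C\mu(1+R)$. By (14), $\rho S\le C(1+R)+m\log S$, and hence $S\le C(1+R)$. Combining (14), (15) and $P_\rho(z)\le f(z)+\rho\|s\|$ gives

$$\tfrac14\theta R^2\le m\log S+C\le C(1+\sqrt R).$$

Thus $R\le C\theta^{-2/3}$. Also $\mu y_i\le\mu\pi\le\rho^2$ by (12).

*Limits.* Fix $\theta$. We have $c_i(z)<s_i^2=O(\mu^2)$. So, along a subsequence,

$$\frac{z-x^*}\mu\to w\in\Omega,\qquad\mu y\to\lambda,\qquad\frac{c_i(z)}{\mu^2}\to\gamma_i\in[-\infty,\infty).$$

Here $\theta(1+\|w\|)\le C\theta^{1/3}$, as Definition 2.1 requires. Let $J=\{i\mid\gamma_i>0\}$. For small $\mu$ the following hold.

- If $i\notin\mathcal I(w)$, then $-c_i(z)\ge\delta\mu$ for some $\delta>0$. So $y_i\to0$ and $i\notin J$.
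- If $i\notin J$, then $s_i^2-c_i(z)\ge\mu^2/(8\rho^2)$ by (12). So $y_i$ is bounded and $\lambda_i=0$.

By (10b), $A(z)y\to-g-\theta w$. Lemma 2.1 with $t=\mu$ gives $\lambda\in\Lambda$ and (5a), with the vector $\bar y$ of that lemma in the role of $y$. For nonzero $\nu\in\Lambda\cap\mathbb R^J$, (4) gives $w^TQ_\nu w=2\sum_{i\in J}\nu_i\gamma_i>0$. This is (5b).

*Curvature.* Assume (10c), and let $d$ be admissible in (5c). The vector $(w^TH_id)_{i\in J}$ is orthogonal to $\mathbb R^J\cap\ker A$. So there is $\zeta$ with $a_i^T\zeta+w^TH_id=0$ for all $i\in J$. Put $d_\mu=d+\mu\zeta$. Then

$$\nabla c_i(z)^Td_\mu=\begin{cases}o(\mu),&i\in J,\\O(\mu),&i\in\mathcal I(w)\setminus J,\\O(1),&i\notin\mathcal I(w).\end{cases}$$

Let $b_i=\nabla c_i(z)^Td_\mu/(2s_i)$ for $i\in J$, and $b_i=0$ otherwise. By (12), $b\to0$. The second derivative of $\Phi$ at $(z,s)$ in the direction $(d_\mu,b)$ is at most

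$$\begin{aligned}
&d_\mu^T\Big(\nabla^2f(z)+\sum_iy_i\nabla^2c_i(z)\Big)d_\mu+(1+o(1))\frac\theta\mu\|d_\mu\|^2\\
&\qquad+\sum_{i\notin J}\frac{\mu^2(\nabla c_i(z)^Td_\mu)^2}{(s_i^2-c_i(z))^2}+\frac{\rho\|b\|^2}{\|s\|}+\sum_i\frac{\mu b_i^2}{s_i^2}.
\end{aligned}$$

The sum over $i\notin J$ is $O(1)$, by the two lower bounds on $s_i^2-c_i(z)$ above. The last two terms are $o(1/\mu)$ by (12). By (10c), the whole expression is at least $-\|d_\mu\|^2-\|b\|^2$. Multiplying by $\mu$ and passing to the limit gives (5c). ■

**Remark 3.1** *Every feasible local minimizer $x^*$ of $P_\rho$ is 2-stationary. Indeed, take $\bar x=x^*$ and any points satisfying (10). By (14), $\sigma\|z-x^*\|^2$ is bounded, so $z\to x^*$ and (15) eventually holds. With Theorem 2.1(a), this recovers the known KKT condition for such minimizers under $K=\Omega$ [14, 17].*

We can now prove the main result.

**Theorem 3.1** *Let $f$ and $c_i$ be of class $C^2$, and suppose that the sequence $\{x^k\}$ generated by Algorithm 1 is bounded.*

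(i) *If $\{\rho_k\}$ is bounded, then every accumulation point $x^*$ of $\{x^k\}$ is feasible and 2-stationary. In particular, $x^*$ is a KKT point if $K=\Omega$, or if the constraints are decoupled and $\operatorname{conv}K=\Omega$. It is B-stationary in the cases (b) and (d) of Theorem 2.1.*

(ii) *If $\rho_k\to\infty$, then property (Ł) fails at every accumulation point $x^*$ of the subsequence $\{x^k\mid\rho_{k+1}>\rho_k\}$. Hence either $x^*$ is infeasible and $0\in\partial v(x^*)$, or $x^*$ is feasible and (6) has a solution. Moreover, there are $z\to x^*$ and $\hat y\ge0$ with $\nabla f(z)+A(z)\hat y\to0$ and $\hat y_i=0$ whenever $c_i(z)\le0$.*

*If the test (10c) is omitted, then (ii) still holds, and the points in (i) are feasible and weakly 2-stationary.*

*Proof.* (i) For large $k$, $\rho_k$ equals a constant $\rho$, and $P_\rho(x^k)$ is nonincreasing and bounded. So $\delta_k:=P_\rho(x^k)-P_\rho(x^{k+1})\to0$, and $\|x^{k+1}-x^k\|^2\le4\delta_k\to0$. Whether or not $z^k$ is accepted,

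$$P_\rho(z^k)\ge P_\rho(x^k)-\frac{\sigma_k}4\|z^k-x^k\|^2-\delta_k.\tag{16}$$

Together with Lemma 3.3, this gives

$$\frac{\sigma_k}4\|z^k-x^k\|^2\le m\mu_k\log\frac C{\mu_k}+C\mu_k+\delta_k.\tag{17}$$

Let $x^*$ be an accumulation point. The steps tend to zero and the schedule is recurrent. So for each $(p,p')$ there are arbitrarily large $k$ that use this pair and satisfy $\|x^k-x^*\|\le\mu_k^2$ and $\delta_k\le\mu_k$. Select one such $k$ for each pair, after the last increase of $\rho_k$.

First take $p=0$ and $p'\to\infty$. By (17), $z^k-x^k\to0$, so the first two inequalities in (11) eventually hold. The third must therefore fail. Hence $\sqrt{v(z^k)}\le\|s^k\|<\rho^2\mu_k\to0$, and $x^*$ is feasible.

Next fix $p'$ and let $p\to\infty$. Then $\sigma_k\mu_k=2^{-p'}$, and (16) implies (15). Lemma 3.4 gives the stationarity claims, and Theorem 2.1 gives their consequences.

(ii) We work along iterations at which (11) holds and $x^k\to x^*$, and we drop the index. By (11) and (10b), $z\to x^*$ and $\nabla f(z)+A(z)y\to0$. If $c_i(z)\le0$, then (12) and (11) give

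$$y_i\le\mu^2/s_i^2\le4\pi\mu\le2/\rho.$$

Setting these components to zero gives $\hat y$.

Put $\alpha=y/\pi\in[0,1]^m$. Since $\mu/\pi\le2\|s\|^2/\rho^3$, (13) shows that $\alpha^Tc(z)$ and $v(z)$ both equal $(1+o(1))\|s\|^2$. In particular, $s$ is bounded. Also $\|A(z)\alpha\|=O(1/\pi)=o(\|s\|)$.

Take $L$ in (3) for the ball of radius 2 about $x^*$. Let $\tilde z$ minimize $v(x)+2L\|x-z\|^2$ over $\|x-z\|\le1$, and put $D=\|\tilde z-z\|$. Then

$$v(z)-2LD^2\ge v(\tilde z)\ge\alpha^Tc(z)-\|A(z)\alpha\|D-LD^2.$$

It follows that $D=o(\|s\|)$ and $v(\tilde z)=(1+o(1))\|s\|^2>0$. Eventually $D<1$, so $4L(z-\tilde z)\in\partial v(\tilde z)$. Thus $\tilde z\to x^*$ and

$$\operatorname{dist}(0,\partial v(\tilde z))=o\big(\sqrt{v(\tilde z)}\big),$$

so (Ł) fails at $x^*$. Since $\partial v$ has a closed graph, $0\in\partial v(x^*)$. If $x^*$ is feasible, Lemma 2.2 gives a solution of (6). ■

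**Remark 3.2** *The familiar guarantees are retained. In case (i), bounded multipliers force $\lambda=0$ in Lemma 3.4 and so give a KKT point, as in [17].*

*A feasible point $x^*$ in (i) or (ii) is also a KKT point under cone continuity, quasinormality or the linear error bound. In (i), each of these implies Abadie's condition [1, 4], hence $K=\Omega$. In (ii), the first two apply to the sequence $(z,\hat y)$ [1, 4]. The third excludes (ii) at $x^*$, since it implies (Ł) by (3) with $x'$ a nearest feasible point.*

**Remark 3.3** *An infeasible alternative is also needed in [17, Theorem 3.3(ii)]. For $f(x)=x^2$ and $c(x)=1-x^4$, the Newton steps of [17] started at $x=0$ never change $x$. The slack stays above 1, so the penalty parameter diverges at an infeasible point.*

The boundedness hypotheses can be replaced by conditions on the data and the starting values.

**Corollary 3.1** *Suppose that $f$ is bounded below, that $\{x\mid v(x)\le\bar v\}$ is compact for some $\bar v>0$, and that every feasible point has property (Ł). If $x^1$ is feasible and $\rho_1$ is large enough, then $\{x^k\}$ and $\{\rho_k\}$ are bounded, so Theorem 3.1(i) applies.*

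*Proof.* The points with property (Ł) form an open set. By compactness, it contains $\{v\le\epsilon\}$ for some $\epsilon\in(0,\bar v]$. Steps 2 and 3 do not increase $(P_{\rho_k}(x^k)-\inf f)/\rho_k$. Hence

$$\sqrt{v(x^k)}\le(f(x^1)-\inf f)/\rho_1\le\sqrt\epsilon$$

when $\rho_1$ is large. So the iterates are bounded and case (ii) cannot occur. ■

Our last result concerns accuracy. It does not assume that KKT multipliers exist.

**Theorem 3.2** *In the situation of Theorem 3.1(i), let $\rho$ be the final penalty parameter. Let $x^*$ be a 2-regular accumulation point such that, for some $\kappa>0$,*

$$P_\rho(x)\ge P_\rho(x^*)+\kappa\|x-x^*\|\quad\text{for all }x\text{ near }x^*.\tag{18}$$

*Then $x^k\to x^*$. Along any subsequence with $\sigma_k=1$ and $\mu_k\to0$,*

$$\|x^{k+1}-x^*\|=O(\mu_k),\qquad v(x^{k+1})=O(\mu_k^2).$$

*Proof.* The function $P_\rho$ has the same value at all accumulation points, so $x^*$ is an isolated one by (18). Since the steps tend to zero, $x^k\to x^*$.

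Along the subsequence, (17) and (10b) give $z\to x^*$ and $A(z)y\to-g$. Put $t=\|z-x^*\|$. By (13), and by (3) with $x=z$, $x'=x^*$ and $\alpha=y/\pi$,

$$\tfrac12\rho\|s\|-2m\mu\le y^Tc(z)\le O(t)+O(t^2/\|s\|).$$

Hence $\|s\|=O(t+\mu)$.

We claim that $t=O(\mu)$. Otherwise, pass to a subsequence with $\mu/t\to0$, $(z-x^*)/t\to w$ and $s/t\to\hat s$. Then $w\in\Omega$, and $y_i=O(\mu^2/t)\to0$ for $i\notin\mathcal I(w)$.

Suppose that $t\|y\|\to\infty$ along a further subsequence. Then $\pi t\to\infty$, so $\|s\|=o(t)$ and $w\in K$. Lemma 2.1, applied to $y/(t\|y\|)$, gives a solution of (6). This contradicts 2-regularity.

We may therefore assume $ty\to\lambda$. Lemma 2.1 gives $\lambda\in\Lambda$ and $g^Tw=-w^TQ_\lambda w$. If $\lambda_i>0$, then $(s_i^2-c_i(z))/t^2=\mu^2/(y_it^2)\to0$. So (4) and (12) give

$$\tfrac12w^TQ_\lambda w=\sum_i\lambda_i\hat s_i^2=\lim\frac1t\sum_iy_is_i^2=\tfrac12\rho\|\hat s\|.$$

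Thus $g^Tw+\rho\|\hat s\|=0$. But (18) and $\sqrt{v(z)}\le\|s\|$ give $g^Tw+\rho\|\hat s\|\ge\kappa$. This contradiction proves the claim.

Consequently $P_\rho(z)-P_\rho(x^*)=O(\mu)$. In both branches of Step 2, $P_\rho(x^{k+1})\le P_\rho(z)+\frac14\|z-x^{k+1}\|^2$. Therefore

$$\kappa\|x^{k+1}-x^*\|\le P_\rho(x^{k+1})-P_\rho(x^*)\le O(\mu)+\tfrac12\|x^{k+1}-x^*\|^2.$$

This gives the first estimate. The second follows because $\rho\sqrt v=P_\rho-f$ and $f$ is locally Lipschitz. ■

**Remark 3.4** *If $g^Tw>0$ for all nonzero $w\in K$, then (18) holds for all large $\rho$. Otherwise there are $x_j\to x^*$, with $t_j=\|x_j-x^*\|>0$, such that $f(x_j)-f(x^*)+j\sqrt{v(x_j)}<t_j/j$. Then $v(x_j)=o(t_j^2)$, and a limit direction $w\in K$ has $g^Tw\le0$.*

*For comparison, suppose that $x^*$ is not a KKT point, and let $x$ be a nearby stationary point of the $\ell_1$-penalty function $f+\rho'v$. Then*

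$$0<\operatorname{dist}(-g,A\mathbb R_+^{\mathcal I^0})\le C(1+\rho')\|x-x^*\|.$$

*So accuracy $\epsilon$ requires $\rho'$ of order at least $1/\epsilon$, whereas $\rho$ is fixed in Theorem 3.2.*

## 4 Examples

**Example 4.1** (Comparison with sequential optimality conditions). Let

$$f=3x_1^2-x_2-2x_3,\qquad c_1=-x_3,\qquad c_2=x_3-x_1^2,\qquad c_3=x_2x_3-x_1^4.$$

At the origin, $\Omega=\{w\mid w_3=0\}$ consists of feasible points, so $K=\Omega$. The origin is not a KKT point.

To check (Ł), take $x$ near $0$ with $v(x)>0$, and let $A(x)\alpha\in\partial v(x)$. If $c_1(x)>0$ or $c_2(x)>0$, the third component of $A(x)\alpha$ has modulus at least $\frac12$. Otherwise $v=c_3$, $x_2,x_3>0$, $\alpha_1=0$ and $\alpha_3=1$. Then $\|A(x)\alpha\|^2\ge x_2^2+x_3^2\ge2v(x)$. By Theorem 3.1, no run of Algorithm 1 converges to the origin.

However, $(t,t^2,t^2)$ is an exact KKT point for every $t>0$, with multiplier $(0,1,t^{-2})$. Points with $c_2,c_3>0$ lie arbitrarily close to it. So the origin satisfies the approximate, complementary approximate and positive approximate KKT conditions discussed in [1, 4, 5], and the corresponding strict constraint qualifications all fail. The linear error bound of [3] fails too. For small $t$, the point $(t,2t^2,t^2)$ has violation $t^4$ and lies at distance at least $t^2/10$ from the feasible set.

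**Example 4.2** (Decoupled constraints). Let $\xi_1,\dots,\xi_n$ be $C^2$ local coordinates vanishing at $x^*$. Suppose that each active constraint has the form $\omega_i\xi_j$ or $\omega_i\xi_j\xi_l$ with $j\ne l$. Here $\omega_i\in C^2$, $\omega_i(x^*)\ne0$, and any two of the pairs $\{j,l\}$ that occur are equal or disjoint. Use the basis dual to $\{\nabla\xi_j(x^*)\}$.

Take one block for each pair, with $q(d,w)=d_jw_l+d_lw_j$. Take one block with $q=0$ for each remaining coordinate. Then (D1) is clear. In (D2), constraints of the first form contribute nothing: the terms in $\nabla^2\xi_j$ cancel because $A\nu=0$, and the other terms vanish by orthogonality. So the constraints are decoupled. The cone $\Omega$ is generated by signed basis vectors, and these lie in $K$. Hence $\operatorname{conv}K=\Omega$.

For (Ł), choose $d$ with $\nabla\xi_j(x)^Td=-\operatorname{sign}\xi_j(x)$ for all $j$. These directions are bounded near $x^*$. The product rule gives $\nabla c_i(x)^Td\le-\kappa\sqrt{c_i(x)}$ whenever $c_i(x)\ge0$, for some $\kappa>0$. This implies (7).

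Thus a run that converges to $x^*$ has a bounded penalty parameter, and $x^*$ is a KKT point. This class includes complementarity constraints $G_j\ge0$, $H_j\ge0$, $G_jH_j\le0$ under their usual linear independence condition. The upper level strict complementarity used in [16] is not needed.

**Example 4.3** (A solution without multipliers). Minimize $x_1+2x_3$ subject to $x_1^2+x_2^2-x_3^2\le0$ and $-x_3\le0$. The solution is the origin, and it is not a KKT point. Here $K$ is the second-order cone, and $g^Tw>0$ on $K\setminus\{0\}$.

The first two components of (6) force $w=(0,0,1)$, and the third then fails. So the origin is 2-regular. If $\rho_1$ is large, any run converging to it has a bounded penalty parameter and satisfies the estimates of Theorem 3.2.

**Example 4.4** (A limit of the rule). Let $f=-x_1-x_2-x_3$ and $c=(x_1x_2,\,x_2x_3,\,x_1x_3)$. At the origin, $\operatorname{conv}K=\Omega=\mathbb R^3$. Conditions (5) hold with $w=(1,1,1)$, $J=\mathcal I$, $y=0$ and $\lambda_i=(1-\theta)/2$, since only $d=0$ is admissible in (5c). Yet the origin is not B-stationary. So decoupling cannot be dropped from Theorem 2.1(c).

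## 5 Conclusion

We have analyzed an interior-point $\ell_{\frac12}$-penalty method with a recurrent barrier schedule. When the iterates and the penalty parameter are bounded, its accumulation points satisfy a pointwise multiplier rule in which the objective has coefficient one. This needs neither bounded multipliers nor a constraint qualification. For bounded iterates, an unbounded penalty parameter signals infeasible stationarity or the failure of 2-regularity. Three questions remain.

(I) The results are theoretical. We have not bounded the number of inner steps or tested how often the barrier parameter should return in practice.

(II) Example 4.4 shows that 2-stationarity does not imply B-stationarity in general. It would be useful to identify all structures for which it does.

(III) Penalties of order $1/p$ with $p>2$ may lead to rules involving higher derivatives of the constraints.
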